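# Effect of long-range order on the optimal capacity of Hopfield Neural Networks and Dense Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially correlated patterns carry less information than random ones, yet a Hebbian network stores fewer of them. We ask what happens when the couplings are chosen optimally. The patterns are Ising configurations in any dimension, the network has $p$-body interactions, and one update must correct any $r$ wrong neurons. We prove a variational formula for the capacity, valid for all $p$ and $r$ away from the critical temperature and in several cases at it. For odd $p$ the capacity is always 2 patterns per incoming coupling. For even $p$ and $r=0$ correlations always help: the capacity is asymptotic to twice the correlation length on the chain, and is about 5.01 on the critical square lattice. Only long-range order makes this gain robust. At every temperature, as $r\to\infty$, the capacity for even $p$ tends to Gardner's value for patterns whose bias is the spontaneous magnetization.

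## I. Introduction

The Hopfield Neural Network (HNN) [1] stores about $0.14N$ random patterns on $N$ neurons by Hebb's rule [2]. Dense Associative Memories (DAMs), with $p$-body interactions, store order $N^{p-1}$ [3]. Texts and images, however, have correlated entries.

Löwe and Vermet proved Hebbian lower bounds for such patterns [4]. De Marzo and Iannelli [5] used a signal to noise analysis for the Ising chain and found that the Hebbian capacity falls as correlations grow. They noted that the smaller information content suggests the opposite, and they proposed the planar Ising model as a next case.

To separate the data from the learning rule one has to optimize over the couplings. For random patterns this gives the capacity 2 of Cover and Gardner [6,7]. Monasson [8] predicted an increase for weak spatial correlations, and increases have been seen in simulations [8,9].

For a single neuron with Gaussian inputs and logistic labels, Candès and Sur [10] proved a threshold of the same form as Eq. (1) below. The splitting of a learned field into a non-Gaussian mean and a Gaussian noise is an ansatz in [11]. It is developed in [12] under concentration hypotheses that include a bounded covariance. Quadratic features are treated in [13]. For products of Ising spins the covariance is in general unbounded, and these works do not address error correction.

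Here we determine the optimal capacity of the whole network, with error correction. Short-range correlations allow many more fixed points, but the gain disappears when many errors must be corrected. What remains depends only on the spontaneous magnetization, so the memory has a phase transition at the Ising critical point.

The material is arranged in four further sections, with the long proofs in the appendices.

- Sec. II states the general theorem and describes the cavity technique.
- Sec. III applies it to the HNN.
- Sec. IV applies it to DAMs.
- Sec. V collects conclusions and open cases.

## II. Cavity technique for optimal couplings

The neurons occupy the torus $(\mathbb Z/L\mathbb Z)^d$, with $L$ even and $N=L^d$. The patterns $\xi^1,\dots,\xi^K$ are independent, with law
$$P(\xi)\propto\exp\Big(\beta\sum_{i\sim j}\xi_i\xi_j\Big),\qquad\beta>0 .$$
We write $\langle\cdot\rangle$ for this average, $\langle\cdot\rangle_\pm$ for the pure states on $\mathbb Z^d$, and $\langle\cdot\rangle_\infty$ for their symmetric mixture. The spontaneous magnetization is $m^*=\langle\xi_0\rangle_+$. The critical point is $\beta_c$, which is infinite for $d=1$.

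Put $k=p-1\ge1$, $n=\binom{N-1}{k}$ and $x_A=\prod_{j\in A}x_j$. The dynamics is
$$x_i\mapsto\operatorname{sign}h_i(x),\qquad h_i(x)=\sum_{A\not\ni i,\ |A|=k}J_{i,A}\,x_A .$$
As in [7,8], the couplings are arbitrary real numbers and need not be symmetric. The load is $\alpha=\lim K/n\in(0,\infty)$, which is $k!$ times the load of [5].

Let $\xi^F$ be $\xi$ with the spins in $F$ reversed, and fix an integer $r\ge0$. Neuron $i$ *recalls* $\xi$ if $\xi_ih_i(\xi^F)>0$ whenever $|F|\le r$. If all neurons recall $\xi$, one parallel update removes any $r$ errors.

Throughout, $Z$ is an independent standard Gaussian. For $f$ not depending on $\xi_0$, set
$$f^\flat(\xi)=\inf_{|F|\le r}\xi_0f(\xi^F),\qquad G(t)=E(Z-t)_+^2 .$$
The function $G$ is convex and decreasing, and $G(t)+G(-t)=1+t^2$. Define
$$\delta=\inf_f\,\langle G(f^\flat)\rangle_\infty ,\tag{1}$$
where $f$ ranges over homogeneous multilinear polynomials of degree $k$ in finitely many spins other than $\xi_0$.

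We also need a relaxation of (1). Let $B$ be a cube centred at 0, possibly $\{0\}$, with outer boundary $\partial B$. Let $\mathcal P_B$ consist of the polynomials of degree at most $k$ in the spins of $B\setminus0$, with coefficients that are arbitrary functions of $\xi_{\partial B}$. Put
$$\delta_B=\inf_{g\in\mathcal P_B}\Big\langle\max_{F\subset B\setminus0,\ |F|\le r}G\big(\xi_0g(\xi^F)\big)\Big\rangle_\infty .\tag{2}$$
Set $\underline\delta=\sup_B\delta_B$ for even $p$, and $\underline\delta=1/2$ for odd $p$.

**Theorem 1.** *Fix $d,p,r,\beta$ and let $L\to\infty$.*

1. *If $\alpha\delta<1$, then with probability tending to one there are couplings for which every neuron recalls every pattern.*
2. *If $\alpha\underline\delta>1$, there is $c>0$ such that, with probability tending to one, for all couplings every neuron fails on at least $cK$ patterns.*
3. *We have $\underline\delta=\delta$ whenever $\beta\ne\beta_c$. At $\beta_c$ the same holds if $p=2$, if $p$ is odd, or if $r=0$ and $p\ge2d$.*

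Parts 1 and 2 imply $\underline\delta\le\delta$. In the cases of part 3 the capacity is $\alpha_c=1/\delta$, and tolerating a vanishing fraction of faults does not change it.

The proof starts from a regularized learning problem for neuron 0. Let $\theta$ be the restriction of a pattern to a fixed finite set containing 0, and let $y=\xi_0$. Let $W=\mathcal P\oplus W'$ be a space of functions. Here $\mathcal P$ is a fixed space of functions of $\theta$, and $W'$ is orthogonal in $L^2$ to all functions of $\theta$.

In the next proposition and its proof, $n$ denotes $\dim W$ and $\alpha=\lim K/n$. The patterns may have any law for which the law of $\theta$ has a limit of full support and an orthonormal basis $\phi$ of $W$ satisfies
$$|\phi|^2\le Cn,\qquad\sup_{\|M\|\le1}E|\phi^TM\phi-\operatorname{tr}M|=o(n).\tag{Q}$$
Fix $\lambda>0$, $\eta\in[0,1]$ and a function $\gamma(\theta)$. With $\ell(t)=\log(1+e^{-t})-\eta t$ and $\|\cdot\|$ the $L^2$ norm, let $\hat f\in W$ minimize
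$$\sum_\mu\ell\big(\gamma(\theta^\mu)+y^\mu f(\xi^\mu)\big)+\tfrac12\lambda n\|f\|^2 .\tag{3}$$
Call $t_\mu$ the argument of $\ell$ at the minimum, and put $u_\mu=-y^\mu\ell'(t_\mu)$. Thus $\eta<y^\mu u_\mu<2$.

**Proposition 1.** *Every subsequence has a further subsequence along which the following holds, for some $m\in\mathcal P$ and $\sigma,\tau>0$. We have $\|E\hat f-m\|\to0$ and $E\|\hat f-m\|^2\to\sigma^2$. The variables $t_1^2$ are uniformly integrable, and $(\theta^1,t_1,u_1)$ converges in law to $(\theta,t,U)$, where*
$$t=\gamma+y(m+\sigma Z)+\tau|U|,\qquad U=-y\ell'(t).$$
*Moreover, for all $g\in\mathcal P$,*
$$\lambda E[mg]=\alpha E[Ug],\qquad\lambda\sigma^2=\alpha E[U(\sigma Z+\tau U)],\qquad\sigma^2=\alpha\tau^2EU^2 .\tag{4}$$

The last equation explains (1). Learning can move each field by a mean square amount $\sigma^2/\alpha$, while lifting $\sigma(f^\flat+Z)$ above zero costs $\sigma^2\langle G(f^\flat)\rangle$.

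Appendix A verifies (Q) at all temperatures. Appendix B proves Proposition 1 by the leave-one-out method [14]. Appendices C, D and E prove the three parts of Theorem 1.

## III. Hopfield Neural Network with Ising patterns

Take $p=2$, so that $\alpha_c=1/\delta$ for all $d,\beta,r$. Define
$$\psi(m)=\min_s\Big[\tfrac{1+m}2G(s)+\tfrac{1-m}2G(-s)\Big].$$
The number $1/\psi(m)$ is Gardner's capacity for independent spins of mean $m$ [7].

Consider first $r=0$, and let $S_0$ be the sum of the spins adjacent to 0. Choosing $B=\{0\}$ in (2) and $f=sS_0$ in (1) gives
$$\langle\psi(\tanh\beta S_0)\rangle_\infty\le\delta\le\min_s\langle G(s\xi_0S_0)\rangle_\infty .\tag{5}$$
On the chain every odd function of $S_0$ is linear, so the two sides agree:
$$\frac1{\alpha_c}=\frac{1-\tanh^2\beta}{4}+\frac{1+\tanh^2\beta}{2}\,\psi(\tanh2\beta).\tag{6}$$
Since $\psi(1-2q)=O(q\log(1/q))$, we get $\alpha_c\sim e^{2\beta}$ as $\beta\to\infty$. This is asymptotically twice the correlation length.

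On the critical square lattice the correlations at displacements $(1,0)$, $(1,1)$, $(2,0)$ are $1/\sqrt2$, $2/\pi$, $1-4/\pi^2$ [15]. They determine $\langle S_0^2\rangle_\infty$ and $\langle S_0\tanh\beta S_0\rangle_\infty=\langle\xi_0S_0\rangle_\infty$. With $a=(\pi-1)/\pi^2$, it follows that $|S_0|=0,2,4$ has probabilities $5a-1$, $2-8a$, $3a$. The left side of (5) is therefore
$$\tfrac12(5a-1)+(2-8a)\,\psi(1/\sqrt2)+3a\,\psi(2\sqrt2/3)\approx0.1996 .\tag{7}$$
The choice $s=0.34$ on the right gives the same four digits. Hence $\alpha_c\approx5.01$.

We now turn to error correction.

**Theorem 2.** *For the HNN, $\alpha_c>2$ whenever $2r<\sum_{j\ne0}\langle\xi_0\xi_j\rangle_\infty$. For every $d$ and $\beta$,*
$$\lim_{r\to\infty}\alpha_c=1/\psi(m^*).$$

*Proof.* For the first claim take $f=s\sum_{j\in B\setminus0}\xi_j$. Then $f^\flat\ge s(\xi_0\sum_j\xi_j-2r)$, which has positive mean for large $B$. Since $G(0)=1/2$ and $G'(0)<0$, a small $s>0$ gives $\delta<1/2$.

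If $r\ge|B|$, the errors can set all spins of $B\setminus0$ to $+1$. Thus
$$\delta_B\ge\big\langle\psi(\langle\xi_0\mid\xi_{\partial B}\rangle)\big\rangle_\infty .$$
The pure states are tail trivial, so the right side tends to $\psi(m^*)$ as $B$ grows. Conversely, Lemma 4 of Appendix E, applied to constants, gives $\delta\le\psi(m^*)$ for every $r$. ∎

The limit is exactly 2 when $m^*=0$, in particular on the chain. Also $1/\psi(m)=2+4m^2/\pi+o(m^2)$. On the square lattice $m^*=(1-\sinh^{-4}2\beta)^{1/8}$ for $\beta\ge\beta_c$ [15], so the limit leaves the value 2 like $(\beta-\beta_c)^{1/4}$.

## IV. Dense Associative Memories with Ising patterns

For higher orders the answer depends on the parity of $p$.

**Theorem 3.** *The following hold for every $d$ and $\beta$.*

1. *For odd $p$, $\alpha_c=2$ for every $r$.*
2. *For even $p\ge2d$ and $r=0$, $1/\alpha_c=\langle\psi(\tanh\beta S_0)\rangle_\infty$.*
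3. *For even $p$, both $1/\delta$ and $1/\underline\delta$ tend to $1/\psi(m^*)$ as $r\to\infty$.*

*Proof.* For odd $p$ the polynomials in (1) are even. Spin-flip symmetry gives $\langle G(f^\flat)\rangle_\infty\ge\frac12\langle1+f^2\rangle_\infty$, with equality at $f=0$. So $\delta=1/2=\underline\delta$.

In case 2 the stated average is $\delta_{\{0\}}$. Its minimizer is an odd function of $2d$ spins, so it has degree at most $2d-1\le k$. Lemma 4 gives $\delta\le\delta_{\{0\}}\le\underline\delta$.

The proof of the limit in Theorem 2 applies without change to case 3. ∎

Thus (6) holds for every even $p$. For even $p\ge4$, (7) is the exact inverse capacity at the planar critical point.

## V. Conclusions

The loss of capacity observed in [5] does not occur with optimal couplings, for which the capacity is never below 2. Networks of even order can turn local correlations into extra fixed points. They do so by trusting nearby neurons, and this advantage is lost as the number of errors to be corrected grows. Only the part due to long-range order survives.

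Three cases remain open. For symmetric couplings our upper bounds apply, but we do not determine the capacity. We keep $r$ fixed as $N\to\infty$. Finally, exactly at $\beta_c$ and for even $p\ge4$, we have not proved $\underline\delta=\delta$ unless $r=0$ and $p\ge2d$.

## Appendix A: Detailed computations for the Ising patterns

Constants $c,C$ do not depend on $L$ and may change from line to line. We use the standard inequalities of [23] and four known facts.

- **(F1)** Translation invariant Gibbs states are mixtures of $\langle\cdot\rangle_\pm$, and these two are tail trivial [16]. Hence $\langle\cdot\rangle\to\langle\cdot\rangle_\infty$ locally.
- **(F2)** If $\sum_jw_j=0$, then $\langle e^{w\cdot\xi}\rangle\le\exp(w\cdot\mathsf L^{-1}w/2\beta)$, where $\mathsf L$ is the graph Laplacian [17].
- **(F3)** For $\beta\ne\beta_c$, the covariance of two spins under $\langle\cdot\rangle_+$ decays exponentially [15,18].
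- **(F4)** Take independent discrete variables whose atoms have probability at least $c$. A sum $f$ of functions of at most $k$ of them satisfies $\|f\|_q\le C_q\|f\|_2$ [19].

By (F1) and backward martingale convergence, a local function $g$ with $\langle g\rangle_+=\langle g\rangle_-$ satisfies
$$\lim_{B\uparrow\mathbb Z^d}\lim_{L\to\infty}\big\langle|\langle g\mid\xi_{B^c}\rangle-\langle g\rangle_+|\big\rangle=0.\tag{A1}$$

Let $V$ be the space of possible fields $h_0$, and $|f|_c$ the Euclidean norm of the coefficients of $f\in V$. Let $\partial_jf$ be half the difference between the values of $f$ at $\xi_j=1$ and $\xi_j=-1$, and let $\partial_A=\prod_{j\in A}\partial_j$. Put
$$f^\sharp=\sup_{|F|\le r}|f(\xi^F)|,\qquad\operatorname{osc}f=\sup_{|F|\le r}|f(\xi^F)-f(\xi)| .$$
Since $f(\xi^F)=\sum_{A\subset F}(-2)^{|A|}\xi_A\partial_Af$, we have $\operatorname{osc}f\le C\sup_{A\neq\emptyset}|\partial_Af|$.

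A *grid of mesh $R$* is a union of coordinate hyperplanes with spacings between $R$ and $2R$ in every direction. Given the spins on the grid, the cells of its complement are independent.

**Lemma 1.** *(a) If the derivatives of $f$ of some fixed order vanish, then $\sum_A\|\partial_Af\|^2\le C\|f\|^2$, and hence $\|f^\sharp\|\le C\|f\|$. This also holds after conditioning on some spins, and under $\langle\cdot\rangle_+$.*

*(b) For $f\in V$, $P(|f|\ge c|f|_c)\ge c$.*

*Proof.* (a) Given one of the two sublattices, the other spins are independent with variances bounded below. Their orthogonal expansion of $f$ has bounded degree, so the sum of $\|\partial_jf\|^2$ over those spins is at most $C\|f\|^2$. Add the two sublattices and iterate.

(b) A random translate of a grid of mesh $2kd$ misses a given $k$-set with probability at least $1/2$. So some grid misses monomials that carry half of $|f|_c^2$. Given this grid, (a) bounds the second moment of $f$ below by $c|f|_c^2$. Apply (F4) to the cells, and then the Paley–Zygmund inequality. ∎

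In particular, for $f\in V$,
$$|f|_c\le C\|f\|,\qquad|\partial_Af|\le C\sqrt{n/N^{|A|}}\;\|f\| .\tag{A2}$$

**Lemma 2.** *Let $\mathcal Q$ be the functions of a fixed finite set of spins. Every $W\subset V+\mathcal Q$ of dimension at least $cn$ satisfies (Q).*

*Proof.* Write $f\in W$ as $f_1+f_2$, where $f_2\in\mathcal Q$ and no monomial of $f_1$ lies in $\mathcal Q$. Lemma 1(a) gives $|f_1|_c\le C\|f\|$, so $|f_1|\le C\sqrt n\|f\|$. Then also $|f_2|\le C\|f_2\|\le C\sqrt n\|f\|$. This proves $|\phi|^2\le Cn$.

The supremum in (Q) decreases when we pass to a subspace. It grows by at most $C\sqrt{jn}$ when $j$ dimensions are added. So it suffices to treat a subspace of $V$ of arbitrarily small relative codimension.

Cut the rows of the torus into segments of $s$ sites, discarding leftovers and the segment containing 0. For an edge $a=\{i,j\}$ inside a segment put $z_a=\xi_i-\xi_j$. Let $\mathbf z$ list the products of $k$ such variables from distinct segments. It has $(1-1/s)^kn(1+o(1))$ entries, and by (A2) its Gram matrix is at least $c(s)I$. It therefore suffices to show that $\mathbf z^TM\mathbf z$ is within $o(n)$ of its mean in $L^1$, uniformly in symmetric $M$ with $\|M\|\le1$.

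Let $\mathcal G$ be generated by the spins on a grid of mesh $R$. Define $\mathbf z'$ by replacing each $z_a$ with $z_a-E[z_a|\mathcal G]$, and setting an entry to zero unless its edges lie in $k$ distinct cells. By (A1), $E|\mathbf z-\mathbf z'|^2\le\epsilon_Rn$ for large $L$, where $\epsilon_R\to0$ as $R\to\infty$. So we may work with $\mathbf z'$ at fixed $R$.

Let $P_b$ project on the $O(n/N)$ entries involving cell $b$. Resampling this cell changes $\mathbf z'^TM\mathbf z'$ by at most $C\sqrt{n/N}\,|P_bM\mathbf z'|+Cn/N$. Since $\sum_b|P_bM\mathbf z'|^2\le Cn$, the Efron–Stein inequality bounds the variance given $\mathcal G$ by $Cn^2/N$.

The mean given $\mathcal G$ is a sum of $O(n)$ bounded terms, because only pairs of entries using the same $k$ cells contribute. Each term is a constant times a product of $k$ conditional covariances. Each of these is an even function of the spins around one cell. By (A1) and the Markov property, the covariance of two terms is arbitrarily small once their $2k$ cells are far enough apart and $L$ is large. This covers all but $o(n^2)$ pairs, so the variance of the conditional mean is $o(n^2)$. ∎

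## Appendix B: Detailed computations for the cavity technique

We prove Proposition 1. Constants here may depend on $\lambda$. The symbol $o_*$ denotes a uniformly bounded random variable that tends to zero in probability.

Write $\hat f=w\cdot\phi$, $\phi_\mu=\phi(\xi^\mu)$, $D_\mu=\ell''(t_\mu)$ and $H=\lambda nI+\sum_\mu D_\mu\phi_\mu\phi_\mu^T$. Stationarity reads
$$\lambda nw=\sum_\mu u_\mu\phi_\mu .\tag{B1}$$
Comparison with $f=0$ gives $\frac12\lambda n|w|^2\le CK+|w|\,|\sum_\mu y^\mu\phi_\mu|$, so $E|w|^2\le C$. We also have $|\ell'''|,|\ell''''|\le\ell''\le1$.

**Step 1: flatness.** If $b_1,\dots,b_K$ are independent of $\phi$ and $|b_\nu|\le C/\sqrt n$, then $\max_\nu|b_\nu\cdot\phi|=o_*$.

Indeed, split the vectors into $J$ nearly equal groups. By (Q), the projection of $\phi$ on the span of each group has squared norm at most $K/J+o(n)$ in probability. The maximum is thus at most $C/\sqrt J+o_*$, and $J$ is arbitrary.

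**Step 2: removing a pattern.** Let $w^{(\mu)}$ and $H_\mu$ be the minimizer and Hessian without pattern $\mu$, and let $\Delta_\mu=w-w^{(\mu)}$. Strong convexity gives $|\Delta_\mu|\le C/\sqrt n$.

Put $d_\mu=u_\mu H_\mu^{-1}\phi_\mu$. The gradient of the reduced objective at $w$ is $H_\mu d_\mu$. At $w^{(\mu)}+d_\mu$ it is $\tilde Hd_\mu$, where $\tilde H$ is an averaged Hessian. Step 1 gives $\max_{\nu\ne\mu}|\phi_\nu\cdot d_\mu|=o_*$, so $\tilde H=(1+o_*)H_\mu$ as quadratic forms.

On the segment between these two points, all arguments of $\ell$ stay within $C$ of their values at $w^{(\mu)}$. The Hessian there is therefore at least $cH_\mu$. Subtracting the two gradients gives
$$\Delta_\mu=d_\mu+e_\mu,\qquad e_\mu^TH_\mu e_\mu=o_* .\tag{B2}$$
Consequently $\max_{\nu\ne\mu}|\phi_\nu\cdot\Delta_\mu|=o_*$, and $H-D_\mu\phi_\mu\phi_\mu^T=(1+o_*)H_\mu$. By (Q),
$$\phi_\mu\cdot\Delta_\mu=u_\mu\operatorname{tr}H_\mu^{-1}+o_* .\tag{B3}$$
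We also record that
$$n|e_\mu|^2=o_*,\qquad E[d_\mu d_\mu^T\mid\xi^\nu,\ \nu\ne\mu]\le Cn^{-2}I .\tag{B4}$$

**Step 3: the trace concentrates.** Removing $D_\mu\phi_\mu\phi_\mu^T$ from $H$ changes $\operatorname{tr}H^{-1}$ by $O(1/n)$. Use the resolvent identity and expand each remaining $D_\nu$ to first order. Since $\sum_{\nu\neq\mu}D_\nu|\phi_\nu\cdot\Delta_\mu|\le C\sqrt K$, we obtain
$$\operatorname{tr}H_\mu^{-1}-\operatorname{tr}H^{-1}=b\cdot\Delta_\mu+\frac{o_*}{\sqrt n},\qquad b=\sum_{\nu\ne\mu}|H_\mu^{-1}\phi_\nu|^2\,\ell'''(t_\nu^{(\mu)})\,y^\nu\phi_\nu .$$
The vector $b$ is independent of $\xi^\mu$, and $|\ell'''|\le\ell''$ gives $b^TH_\mu^{-1}b\le C/n$. Hence $E(b\cdot d_\mu)^2\le C/n^2$ and $b\cdot e_\mu=o_*/\sqrt n$. By Efron–Stein, the variance of $\operatorname{tr}H^{-1}$ tends to zero.

This trace lies in $[c,1/\lambda]$. We pass to a subsequence along which it converges in probability to some $\tau>0$, and $E|w-Ew|^2\to\sigma^2$.

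**Step 4: the noise is Gaussian.** Let $E_\mu$ denote conditioning on the first $\mu$ patterns. Put
$$X_\mu=(E_\mu-E_{\mu-1})d_\mu,\qquad w'=\sum_\mu X_\mu,\qquad M=\sum_\mu E_{\mu-1}X_\mu X_\mu^T .$$
The Doob decomposition and (B4) give
$$E|w-Ew-w'|^2\to0,\qquad|X_\mu|^2\le C/n,\qquad\|M\|\le C/n .\tag{B5}$$
The difference $|w'|^2-\operatorname{tr}M$ is a sum of $K$ martingale increments with second moments $O(n^{-2})$, so it tends to zero.

By bounded differences, $|w-Ew|$ has bounded fourth moment. Removing pattern $\mu$ changes its square by $2(w^{(\mu)}-Ew)\cdot\Delta_\mu+O(1/n)$, which has second moment $o(1/n)$ by (B4). Efron–Stein then shows that $|w-Ew|^2$, and with it $\operatorname{tr}M$, converges in probability to $\sigma^2$. The same inequality shows that each fixed coordinate of $w$ has vanishing variance.

Let $\phi$ come from a fresh pattern. Given $\phi$, the martingale $\sum_\mu X_\mu\cdot\phi$ has conditional variance $\phi^TM\phi$, which tends to $\sigma^2$ by (Q). Its largest increment is $o_*$ by Step 1. Stopping at the first increment above a fixed level gives the conditional Lindeberg condition. By the martingale central limit theorem [20, Cor. 3.1], the law of $(w-Ew)\cdot\phi$ given the fresh pattern converges in probability to $N(0,\sigma^2)$.

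We apply this to $\zeta=(w^{(1)}-Ew^{(1)})\cdot\phi_1$. As $E\zeta^2\to\sigma^2$, the variables $\zeta^2$ are uniformly integrable.

**Step 5: the equations.** Write $E\hat f=m_n+m'$ with $m_n\in\mathcal P$ and $m'\in W'$. Pass to a subsequence with $m_n\to m$. Define $U(\theta,s)$ by $U=-y\ell'(\gamma+ys+\tau yU)$. It is bounded, with $\partial_sU=-\ell''/(1+\tau\ell'')\le0$. By (B3),
$$u_1=U\big(\theta^1,(m+m')(\xi^1)+\zeta\big)+o_* .$$
Pair (B1) with $m'$. Step 4, monotonicity and the orthogonality of $W'$ give
$$\lambda\|m'\|^2=\alpha E[U(\theta,m+m'+\sigma Z)m']+o(1)\le\alpha E[U(\theta,m+\sigma Z)m']+o(1)=o(1).$$
This proves the convergence statements. Pairing (B1) with $g\in\mathcal P$ and with $w-Ew$ gives the first two equations in (4).

Put $\chi=-E\partial_sU$. The identity $\operatorname{tr}(HH^{-1})=n$ and the Sherman–Morrison formula give $1=\tau(\lambda+\alpha\chi)$. Gaussian integration by parts turns the second equation into $(\lambda+\alpha\chi)\sigma^2=\alpha\tau EU^2$. The third equation follows, and it shows that $\sigma>0$. ∎

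## Appendix C: Detailed computations below the capacity

We prove part 1 of Theorem 1. It suffices to work along subsequences and to show that neuron 0 fails with probability $o(1/N)$.

**Step 1: approximate recall.** Choose $f^*$ as in (1) and $b>0$ such that $\gamma_0=(f^*)^\flat-b$ satisfies $\alpha\langle G(\gamma_0)\rangle_\infty<1$. Let $\theta$ consist of $\xi_0$ and the spins of $f^*$. Reserve $\lfloor\epsilon N\rfloor$ other sites, all on one sublattice.

Let $W$ consist of the $f\in V$ with three properties:

- $f$ involves no reserved site;
- $f$ is orthogonal to all functions of $\theta$;
- the symmetric coefficient tensor of $f$ is orthogonal, in its first index, to the eigenvectors of $\mathsf L$ with eigenvalue below $\epsilon$.

The relative codimension of $W$ is small when $\epsilon$ is small. So we may assume $K/\dim W\to\alpha'$ with $\alpha'EG(\gamma_0)<1$. Apply (F2) in the first index, sum over the other $k-1$ indices, and use (A2). This gives
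$$\|f^\sharp\|_q\le C_q\sqrt{n/N}\,\|f\|\qquad(f\in W).\tag{C1}$$

Use Proposition 1 with $\mathcal P=0$, $\eta=0$, $\gamma=s\gamma_0$ and $\lambda=s^{-2}$. By (4) and Cauchy–Schwarz,
$$-E[UZ]=\frac{\|U\|}{\sqrt{\alpha'}}-\frac{\lambda\sigma}{\alpha'},\qquad E\big[|U|(-yZ-\gamma_0)\big]\le\frac{\|U\|}{\sqrt{\alpha'}} .$$
Thus $E[|U|\gamma_0]\ge-\lambda\sigma/\alpha'$. Using (4) again and $|U|=1/(1+e^t)$,
$$\frac{(\sigma/s)^2-\sigma/s}{\alpha'}\le E[|U|t]\le1-\tfrac12Et_- ,$$
where $t_-=\max(-t,0)$. Hence $\sigma/s$ and $Et_-$ are bounded uniformly in $s$. Since $t_-\le|s\gamma_0+y\sigma Z|$, the variable $t_-/s$ has bounded moments. Therefore $E(t_-/s)^2\to0$ as $s\to\infty$.

Next we show that $E(\operatorname{osc}\hat f(\xi^1))^2\to0$ at fixed $s$. By (A2), removing pattern 1 changes this oscillation by $O(N^{-1/2})$. Decompose the reduced minimizer as in (B5). Its mean and remainder contribute $o(1)$ by Lemma 1(a). For the martingale part $f'$ and fixed $\xi$, the squared increments and the total conditional variance of $\partial_Af'(\xi)$ are $O(N^{-|A|})$. Its fourth moment is thus $O(N^{-2|A|})$, and the sum over $A\ne\emptyset$ is $O(1/N)$.

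The function $f_0=(f^*+\hat f/s)/b$ satisfies $f_0^\flat(\xi^\mu)\ge1+(t_\mu-\operatorname{osc}\hat f(\xi^\mu))/(sb)$. So, for large $s$ and then large $L$,
$$E\big(1-f_0^\flat(\xi^1)\big)_+^2\quad\text{is as small as we wish.}\tag{C2}$$
Also $\|\hat f\|\le C(s)$ always, by comparison with $f=0$ in (3).

**Step 2: repairing faults.** We use fresh sites in successive rounds, in the spirit of [21].

**Lemma 3.** *Let $I$ be a large set of reserved sites and $n_I=\binom{|I|}k$. Let $z\in[0,\infty)^K$ be determined by the spins outside $I$. There are a random $g\in V$ involving only $I$, and variables $\Lambda_\nu\ge0$, with $g^\flat(\xi^\nu)\ge z_\nu-\Lambda_\nu$. Given the spins outside $I$, for $q\ge2$,*
$$E\Lambda_\nu^q+E\|g^\sharp\|_q^q\le C_q(|z|^2/n_I)^{q/2}.$$

*Proof.* For $j\in I$ put $\check\xi_j^\mu=\xi_j^\mu/P(\xi_j^\mu\mid\text{neighbours})$. These variables are conditionally independent, centred and bounded, and $\check\xi_j^\mu\xi_j^\mu\ge1$. Define
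$$g(x)=\frac2{n_I}\sum_\mu z_\mu y^\mu\sum_{A\subset I,\ |A|=k}\check\xi_A^\mu\,x_A .$$
If $x$ is within distance $r$ of $\xi^\nu$, the term $\mu=\nu$ contributes at least $2z_\nu(1-C/|I|)\ge z_\nu$ to $y^\nu g(x)$. Let $g'$ be the sum of the other terms, and $\Lambda_\nu=(g')^\sharp(\xi^\nu)$.

At a fixed $x$, the second moments of all the $\partial_Ag'(x)$, including $A=\emptyset$, sum to at most $C|z|^2/n_I$. The same holds for $g$. Now use (F4) and Minkowski's inequality. ∎

Let $J=\lceil\log_2\log_2N\rceil$ and $q=32k$. Choose disjoint reserved sets $I_0,\dots,I_J$ with $|I_j|\ge c2^{-j}N$. Given $f_j$, put
$$z_\mu=\big(\tfrac12+2^{-j-1}-f_j^\flat(\xi^\mu)\big)_+,\qquad\epsilon_j=|z|^2/K .$$
Let $g_j$ be given by Lemma 3 on $I_{j+1}$, whose spins have not yet been used, and set $f_{j+1}=f_j+g_j$. The next deficit is at most $(\Lambda_\mu-2^{-j-2})_+\le2^{j+2}\Lambda_\mu^2$.

By Markov's inequality there is $C_1\ge1$, independent of $s$, such that with probability at least $3/4$,
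$$\epsilon_{j+1}\le C_1^{j+1}\epsilon_j^2,\qquad\|g_j^\sharp\|_q\le C_1^{j+1}\sqrt{\epsilon_j}\qquad(j<J).$$
By (C2), choose $s$ so that $C_1^2\epsilon_0\le1/2$ with probability at least $3/4$. On both events, induction gives $C_1^{j+2}\epsilon_j\le2^{-2^j}$. Hence $\epsilon_J\le1/N$ and $\sum_j\|g_j^\sharp\|_q\le C$.

**Step 3: raising the probability.** Let $\mathcal C$ be the set of $f\in V$ that do not involve $I_0$ and satisfy $\|f^\sharp\|\le R$ and $\|f^\sharp\|_q\le R\sqrt{n/N}$. Put
$$\mathcal E=\min_{f\in\mathcal C}\sum_\mu\big(\tfrac12-f^\flat(\xi^\mu)\big)_+^2 .$$
For a large constant $R$, Step 2 and (C1) give $P(\mathcal E\le K/N)\ge1/2$.

Adding pattern $\mu$ to the others increases $\mathcal E$ by at most $Y=(1+f^\sharp(\xi^\mu))^2$, where $f\in\mathcal C$ is independent of $\xi^\mu$. Given the other patterns, $EY\le C$ and $\|Y\|_{16k}\le Cn/N$. Interpolation gives $EY^2\le Cn/\sqrt N$. The martingale Rosenthal inequality [20, Thm. 2.12] yields
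$$\|\mathcal E-E\mathcal E\|_{16k}\le C\big(Kn/\sqrt N\big)^{1/2}+CK^{1/(16k)}n/N\le CnN^{-1/4}.$$
Therefore $\mathcal E\le CnN^{-1/8}$ with probability $1-O(N^{-2})$.

Apply Lemma 3 on $I_0$ to the deficits of the minimizer. Taking a high enough moment, all $\Lambda_\nu$ are below $1/2$ with probability $1-O(N^{-2})$. Neuron 0 then recalls every pattern. ∎

## Appendix D: Detailed computations above the capacity

We prove part 2 of Theorem 1. The least possible number of failures of neuron 0 changes by at most one when a pattern is replaced. By the bounded differences inequality and a union bound over neurons, it suffices to show that its mean is not $o(K)$ along any subsequence. Note that $\alpha>2$, since $\underline\delta\le1/2$.

For odd $p$, condition on each pattern up to a global sign. The inputs $\xi_A^\mu$ are then fixed and the $y^\mu$ are fair coins. On $K'$ patterns, $V$ realizes at most $2\sum_{j<n}\binom{K'-1}j$ sign vectors [6]. For $K'/K$ near 1 this is at most $2^{K'}e^{-cK}$. A union bound over small sets of failures finishes this case.

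From now on $p$ is even. Fix $B$ with $\alpha\delta_B>1$.

**Step 1: random errors.** Apply the minimax theorem to (2). It gives a randomized choice of $F\subset B\setminus0$ with $|F|\le r$, depending only on the spins of $B\cup\partial B$, such that the corrupted pattern satisfies
$$\alpha\inf_{g\in\mathcal P_B}EG(yg)>1\tag{D1}$$
in the infinite volume limit. This remains true if we take $F=\emptyset$ with a small extra probability.

We now write $\xi^\mu$ for the independently corrupted patterns, and $\theta$ for the spins of $B\cup\partial B$. Every $\mu$ with $y^\mu f(\xi^\mu)\le0$ is a failure of $f$, and we count only these.

Let $\mathcal O$ be generated by the spins outside $B$ in all patterns. Their law is unchanged. Given $\mathcal O$, the configurations $\xi_B^\mu$ are independent, with laws that depend only on $\xi_{\partial B}^\mu$ and have all atoms at least $c$. In particular Lemma 1(b) still holds.

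Let $W'$ consist of the functions $g-E[g|\xi_{\partial B}]$, where $g\in V$ involves no spin of $B$. It has dimension $n-o(n)$ and is orthogonal to all functions of $\theta$. By Lemma 2 we can use Proposition 1 with $\mathcal P=\mathcal P_B$ and $\gamma=0$.

**Step 2: a uniform bound.** We claim that for some $\eta>0$, the quantity $a^2=\|m\|^2+\sigma^2$ is bounded uniformly in $\lambda$ and in the subsequence.

Put $h=y(m+\sigma Z)$. By (4), $\|t-h\|=\sigma/\sqrt\alpha$. Comparison with $f=0$ gives $E\ell(t)\le\log2$, so $Et_-\le\log2+2\eta a$.

If the claim fails, there is a sequence with $\eta\to0$, $a\to\infty$ and $(m,\sigma)/a\to(\bar m,\bar\sigma)\ne0$. Then $t_-/a\to0$ in probability. Since $h_-\le t_-+|t-h|$, Fatou's lemma gives
$$E(y\bar m+\bar\sigma Z)_-^2\le\bar\sigma^2/\alpha .$$
If $\bar\sigma>0$ this contradicts (D1). If $\bar\sigma=0$ it forces $\bar m=0$, because $y$ can take either sign whatever the other spins are. This proves the claim.

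Fix this $\eta$. Constants are now independent of $\lambda$. Let $\lambda$ be a small power of $1/2$, and put $\kappa=\lambda^5$. For $v\in\mathbb R^K$ and $A\subset B\setminus0$ with $|A|\le k$, write $v^A=(v_\mu\xi_A^\mu)_\mu$.

**Step 3: the conditional mean of $u^A$ is small.** Resample all the $\xi_B^\mu$ given $\mathcal O$, and mark the new quantities with a tilde. The $\mathcal P$-coordinates of $w$ have vanishing variance, and the $W'$-coordinates of $\phi_1$ and $\tilde\phi_1$ agree.

Step 4 of Appendix B applies to every linear combination of $w$ and $\tilde w$, with pairs of patterns as samples. Along a subsequence the two noises therefore converge jointly to Gaussians $\sigma Z,\sigma\tilde Z$, independent of $(\theta,\tilde\theta)$. Their correlation is
$$\rho=\sigma^{-2}\lim E|E[w|\mathcal O]-Ew|^2\in[0,1].$$
Pairing (B1) with $\tilde w-E\tilde w$ gives $\lambda\rho\sigma^2=\alpha E[U(\rho\sigma Z+\tau\tilde U)]$. With (4), this yields $E[U\tilde U]=\rho EU^2$.

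The first equation in (4) gives $\|E[U\xi_A|\xi_{\partial B}]\|\le C\lambda$. Expanding in Hermite polynomials of $Z$,
$$E[U\xi_A\tilde U\tilde\xi_A]\le C\lambda^2+\rho\,\|E[U\xi_A\mid\xi_{\partial B},Z]\|^2 .$$
For $A=\emptyset$ this says $\rho\,E\operatorname{Var}(U|\xi_{\partial B},Z)\le C\lambda^2$. The variance is at least $c$, because $yU\ge\eta$. Hence $\rho\le C\lambda^2$, and for every $A$ and large $L$,
$$E\big|E[u^A|\mathcal O]\big|^2=K\,E[u_1^A\tilde u_1^A]\le C\lambda^2K .\tag{D2}$$

**Step 4: its fluctuations are spread out.** Let $\Phi$ have rows $\phi_\mu$, and let $D=\operatorname{diag}(D_\mu)$. Under (Q), the spectral distribution of $\Phi^T\Phi/K$ converges to the Marchenko–Pastur law [22]. For $\alpha>1$ this law has compact support in $(0,\infty)$. The first moments converge too. So the $j$ largest eigenvalues of $\Phi^T\Phi$ sum to at most $Cnj+n^2o_*$.

Let $u^{(\mu)}$ be the vector $u$ computed without pattern $\mu$, with entry $\mu$ set to zero. By (B2) and Sherman–Morrison,
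$$u-u^{(\mu)}=c_\mu\mathbf 1_\mu-c_\mu'D\Phi H^{-1}\phi_\mu+(\text{a vector of norm }o_*),$$
where $|c_\mu|,|c_\mu'|\le C/\lambda$. Also $\|D\Phi H^{-1}\|^2\le1/(\lambda n)$. Therefore, simultaneously for all projections $P$ of rank at most $2\kappa K$,
$$\sum_\mu|P(u-u^{(\mu)})^A|^2\le C\lambda^{-3}\kappa K+Ko_*=C\lambda^2K+Ko_* .\tag{D3}$$
If $P$ is $\mathcal O$-measurable, Efron–Stein bounds the total conditional variance of $Pu^A$ by the conditional mean of (D3).

**Step 5: near orthogonality after deleting any few patterns.** Write $f\in V$ as $\sum_A\xi_Af_A$, with $f_A$ depending on the spins outside $B$. Let $\mathcal V_A\subset\mathbb R^K$ be the space of possible vectors $(f_A(\xi^\mu))_\mu$. For $|S|\le\kappa K$, let $P_{A,S}$ project on $\mathcal V_A+\mathbb R^S$. Define
$$\Gamma_S=\min\Big\{\sum_A|P_{A,S}v^A|:\ \eta\le y^\mu v_\mu\le2\ \text{ for all }\mu\Big\}.$$

For $A\ne\emptyset$, $\mathcal V_A$ has dimension $o(n)$. Let $\mathcal V'$ be spanned by the left singular vectors of the $W'$-part of $\Phi$ with singular value at least $c\sqrt n$. By the Marchenko–Pastur law, $\mathcal V_\emptyset$ lies in the sum of $\mathcal V'$ and a space of dimension $o(n)$. All these spaces are $\mathcal O$-measurable. By (B1), the projection of $u$ on $\mathcal V'$ has squared norm at most $C\lambda^2n|w|^2$.

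Take $v=u$ and use Step 2, (D2) and (D3). None of these bounds depends on $S$. So, on an event in $\mathcal O$ of probability at least $0.9$, we have $E[\Gamma_S^2|\mathcal O]\le C\lambda^2K$ for all $S$.

Changing $j$ of the $\xi_B^\mu$ changes $\Gamma_S$ by at most $C\sqrt j$. In a product space of $K$ factors, the points at Hamming distance more than $\kappa^{1/3}K$ from a set of measure $1/2$ have measure at most $2e^{-\kappa^{2/3}K}$. There are at most $e^{C\kappa\log(1/\kappa)K}$ sets $S$. Hence, with probability at least $0.9-o(1)$,
$$\max_S\Gamma_S\le C(\lambda+\kappa^{1/6})\sqrt K .\tag{D4}$$

**Step 6: successful fields are rarely large.** Let $M_\mu$ be the maximum of $|f|$ over configurations that agree with $\xi^\mu$ outside $B$. With probability $1-o(1)$, every $f\in V$ with $|f|_c=1$ and at most $\kappa^2K$ failures satisfies
$$\#\{\mu:M_\mu\ge M\}\le C(M^{-2}\log M+\kappa^2)K,\qquad M=2,4,8,\dots,1/\kappa .\tag{D5}$$

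We use a perceptron compression argument [24]. Fix a configuration $\omega$ of $B\setminus0$. Let $x_\mu\in\{\pm1\}^n$ list the monomials of $\xi^\mu$ with $\omega$ inserted, and let $b$ be the coefficient vector of $f$.

Start from $b'=0$. Whenever $|(b-b')\cdot x_\mu|\ge M/2$, add $\pm Mx_\mu/(2n)$ to $b'$, so that $|b-b'|^2$ drops by at least $M^2/(4n)$. This stops within $4n/M^2$ steps. The set $T=\{\mu:b'\cdot x_\mu\ge M/2\}$ then contains $\{b\cdot x_\mu\ge M\}$ and is contained in $\{b\cdot x_\mu>0\}$.

Counting multisets of updates, $T$ belongs to an $\mathcal O$-measurable family of at most $\exp(CKM^{-2}\log M)$ sets. Given $\mathcal O$, each pattern independently has configuration $\omega$ and $y^\mu=-1$ with probability at least $c$. By Chernoff's bound, every member of the family with at least $C'KM^{-2}\log M$ elements contains a fraction $c/2$ of such patterns. In $T$ these are failures. The symmetric argument handles negative values, and a sum over $\omega$ gives (D5).

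**Step 7: no field is small on almost all patterns.** With probability at least $0.9$,
$$\#\{\mu:|f(\xi^\mu)|\ge c\}\ge cK\quad\text{for all }f\in V\text{ with }|f|_c=1.\tag{D6}$$

Split the patterns into two halves. Since $\alpha>2$, the Marchenko–Pastur law and (A2) apply to the monomials avoiding $B$ in the first half. They show that the matrix of all monomials on that half has only $o(n)$ singular values below $c\sqrt n$. After deleting a set $S$ of at most $\epsilon K$ rows, at most $|S|+o(n)$ are below this level.

Let $E_S$ be spanned by the corresponding right singular vectors, together with the eigenvectors of the population Gram matrix with eigenvalue above $1/\epsilon$. That matrix has trace $n$, so $\dim E_S\le C\epsilon n$.

If $|f|>\epsilon$ on more than $\epsilon K$ patterns of the first half, we are done. Otherwise let $S$ be the set of those patterns, and split the coefficients of $f$ along $E_S$ and its orthogonal complement. This gives $f=f_1+f_2$ with
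$$f_1\in E_S,\qquad|f_1|_c\ge\tfrac12,\qquad|f_2|_c\le C\epsilon,\qquad\|f_2\|\le C\sqrt\epsilon .$$

Now use the second half. By symmetrization and contraction, the supremum over such $f_2$ of the empirical mean of $|f_2|$ has expectation at most $C\sqrt\epsilon$. The level sets $\{|f_1|\ge c\}$, with $f_1\in\bigcup_SE_S$, have shatter coefficient at most $e^{C\epsilon\log(1/\epsilon)K}$. By the Vapnik–Chervonenkis inequality, the largest error in their empirical frequencies has mean at most $C\sqrt{\epsilon\log(1/\epsilon)}$. For a small fixed $\epsilon$, Lemma 1(b) now gives (D6).

**Step 8: conclusion.** Equations (D4), (D5) and (D6) hold together with probability at least $1/2$. Suppose that on this event some $f$ with $|f|_c=1$ has at most $\kappa^2K$ failures. Let $S$ consist of the failures and the patterns with $M_\mu\ge1/\kappa$. By (D5),
$$|S|\le\kappa K,\qquad\sum_{\mu\notin S}M_\mu^2\le CK\log^2(1/\kappa).$$
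Let $v$ attain $\Gamma_S$. Since $|f_A(\xi^\mu)|\le M_\mu$,
$$\eta c(c-\kappa)K\le\sum_{\mu\notin S}v_\mu f(\xi^\mu)\le\Gamma_S\Big(\sum_{\mu\notin S}M_\mu^2\Big)^{1/2}\le C(\lambda+\kappa^{1/6})\log(1/\kappa)\,K .$$
As $\kappa=\lambda^5$, this is false for small $\lambda$. So the least number of failures has mean at least $\kappa^2K/2$. ∎

## Appendix E: Detailed computations for the variational formula

The cases of odd $p$, and of $r=0$ with $p\ge2d$, are settled in the proof of Theorem 3, using Lemma 4 below. Let $p$ be even, and work in $L^2$ of the plus state.

Let $\mathcal H$ be the closed space of functions whose derivatives of order $k+1$ vanish. Let $\mathcal A\subset\mathcal H$ be the closure of the local polynomials of degree at most $k$. For $g\in\mathcal H$ not depending on $\xi_0$, put $\mathcal L(g)=\langle G(g^\flat)\rangle_+$. This functional is convex, and it is continuous by Lemma 1(a).

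**Lemma 4.** *If $g\in\mathcal A$ does not depend on $\xi_0$, then $\delta\le\mathcal L(g)$.*

*Proof.* Averaging approximants over $\xi_0$, we may assume that $g$ is local.

If $m^*>0$, raise each monomial to degree $k$ with factors $(m^*|T|)^{-1}\sum_{j\in T}\xi_j$, where the $T$ are large disjoint cubes of unused sites. These factors are bounded and tend to 1 in $L^2$.

If $m^*=0$, the state is flip symmetric, so by convexity we may replace $g$ with its odd part. We then raise degrees two at a time, using normalized averages of $\xi_i\xi_j$ over many disjoint edges.

The resulting homogeneous polynomial $f$ is odd. So $f^\flat$ is even and $\mathcal L(f)=\langle G(f^\flat)\rangle_\infty\ge\delta$. Continuity completes the proof. ∎

We next find $g\in\mathcal H$ with $\mathcal L(g)\le\underline\delta$. Let $\mathcal L_B$ be the functional in (2), taken in the plus state. By symmetry its infimum over $\mathcal P_B$ is at most $\delta_B$. Near minimizers $g_B$ are bounded in $L^2$, because $\mathcal L_B(g)\ge c\|g\|^2$.

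Let $g$ be a weak limit of the $g_B$ as $B$ grows. Each $\partial_A$ is a bounded operator, so $g\in\mathcal H$ and $\partial_0g=0$. The functionals $\mathcal L_B$ are convex, continuous and increasing in $B$. Weak lower semicontinuity gives $\mathcal L_B(g)\le\underline\delta$ for every $B$, and monotone convergence gives $\mathcal L(g)\le\underline\delta$.

By Lemma 4 it remains to prove $\mathcal H=\mathcal A$. A function whose first derivatives all vanish is tail measurable, hence constant. So the derivatives of order $k$ of any $g\in\mathcal H$ are constants $v_A$. They are square summable by Lemma 1(a).

**The case $\beta\ne\beta_c$.** The functions $\sum_{j\in A}\xi_j\pm\xi_A$ are increasing, so the FKG inequality gives
$$|\operatorname{Cov}(\xi_A,\xi_{A'})|\le\sum_{i\in A,\ j\in A'}\operatorname{Cov}(\xi_i,\xi_j).$$
Split any set of points at its largest gap and use (F3). This shows that cumulants of each fixed order decay exponentially in the diameter of the set.

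The Wick polynomial $:\!\xi_A\!:$ equals $\xi_A$ plus terms of lower degree. The average of $:\!\xi_A\!:\,:\!\xi_{A'}\!:$ is a sum of products of cumulants, over the partitions of $A\sqcup A'$ in which every block meets both sets [25]. Each partition gives a kernel with bounded row and column sums. Hence $\sum_Av_A:\!\xi_A\!:$ converges in $L^2$ to an element of $\mathcal A$. Subtracting it from $g$ lowers the degree, and induction gives $g\in\mathcal A$.

**The case $p=2$, at any $\beta$.** Let $g\in\mathcal H$ be orthogonal to $\mathcal A$, with derivatives $v_j$. Let $g'$ be its translate by a unit vector $a$. By (F2), the series $\sum_jv_j(\xi_j-\xi_{j+a})$ converges in $L^2$. It has the same derivatives as $g-g'$, so $g-g'\in\mathcal A$.

But $g-g'$ is also orthogonal to $\mathcal A$, so it vanishes. The square summable sequence $v$ is then invariant under a shift, hence zero. Thus $g$ is constant, and orthogonality to $\mathcal A$ gives $g=0$. This completes the proof of Theorem 1. ∎
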